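\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\CC}{\mathbf{C}_{[0,1]}}

\title{Boundary Modes and the Uniform Gap Condition\\ in Isogeometric Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study the smallest gap $\delta_n^p$ between the square roots of the eigenvalues of the isogeometric Dirichlet Laplacian on an interval. The discretization uses the standard $C^{p-1}$ splines of degree $p$ on $n$ cells and a $C^2$ reparametrization $\phi$ with $\phi'>0$ and $\phi''\ne0$ everywhere. Lamsahel, El Akri and Ratnani bounded this gap from below, assuming that it is attained at a bounded index. We drop that assumption and determine $\delta_n^p$ up to $o(1)$ for every $p$ and every such $\phi$, in terms of the spectral symbol, finitely many boundary modes and slowly varying phases. The formula gives a sharp threshold $\rho_p$ for the ratio $\rho=\max\phi'/\min\phi'$. The uniform gap condition holds whenever $\rho\le\rho_p$, and it fails for generic $\phi$ with $\rho>\rho_p$. We prove that $\rho_1=\rho_2=\infty$, that $\rho_3,\rho_4>1$, and that $1\le\rho_p\le1+C/p$ for $p\ge3$. Whether $\rho_p>1$ for $p\ge5$ is left open. For $p=3,4$ and $\phi\in C^3$, we characterize the uniform gap by an arithmetic condition.
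\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Laplace operator, Isogeometric analysis, Reparametrization, Uniform gap, Outliers, Spectral symbol, Equidistribution.}

\section{Introduction}

The one-dimensional wave equation driven from the boundary,
\[
z_{tt}-z_{xx}=0\ \text{ in }(0,T)\times(0,1),\qquad z(t,0)=0,\quad z(t,1)=v(t),
\]
can be brought to rest from any state in $L^2\times H^{-1}$ by a control $v\in L^2(0,T)$ when $T>2$. By duality this is an observability inequality, and Ingham's theorem \cite{Ing} derives it from the constant spacing of the frequencies $k\pi$. To repeat the argument for a semi-discretization, one needs a gap between the discrete frequencies that does not close as the mesh is refined. Finite differences and linear finite elements on uniform meshes have no such gap \cite{IZ}.

Ervedoza, Marica and Zuazua \cite{EMZ} recovered uniform observability for these two schemes by mapping the mesh with a concave diffeomorphism. The propagation of high frequencies on mapped meshes is described in \cite{MZ}. More recently, Ayd\i n \cite{Ayd} classified schemes whose cells communicate through two nodal values, a class that does not contain smooth splines. For Isogeometric Analysis (IgA), Bianchi and Serra-Capizzano \cite{BS} used Generalized Locally Toeplitz (GLT) theory to show that convex and concave reparametrizations preserve the gap on average.

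The closest work to ours is that of Lamsahel, El Akri and Ratnani \cite{LER}; see also \cite{LER2}. They consider the class
\[
\CC=\{\phi\in C^2([0,1]):\ \phi'>0,\ \phi''\text{ has no zero},\ \phi(0)=0,\ \phi(1)=1\}
\]
and, for the IgA eigenvalues $\lambda_{1,h}\le\dots\le\lambda_{N,h}$ of degree $p$ with $h=1/n$, the gap
\[
\delta_n^p=\min_{1\le k<N}\big(\sqrt{\lambda_{k+1,h}}-\sqrt{\lambda_{k,h}}\big).
\]
The \emph{uniform gap condition} is $\liminf_n\delta_n^p>0$. Their Theorem 4.1 establishes it provided that the first minimizing index $m(n)$ stays bounded. This hypothesis is checked there only numerically. Their tests also show that for $p\ge3$ the gap can be lost although the average gap is preserved.

We show that this loss is caused by the boundary. For $p\ge3$, each endpoint carries localized modes, which on a uniform mesh produce the familiar outliers \cite{DC,HHRS,MSS}. Their frequencies are inversely proportional to the local mesh size. When the grading is strong enough, a mode of the coarse end falls inside the range of the symbol. It then interacts with the other frequencies only at order $o(1)$, and its position among them follows a rotation of the circle as $n$ increases. The GLT distribution cannot detect this, since it ignores any bounded number of eigenvalues.

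Our contributions are the following.
\begin{enumerate}
\item[(1)] For every $p\ge1$ and $\phi\in\CC$, we split the spectrum into finitely many boundary frequencies and a bulk, and we find the limit of the smallest gap in the bulk (Lemma \ref{lem:split} and Theorem \ref{thm:bulk}).
\item[(2)] For the same $p$ and $\phi$, we compute $\delta_n^p$ up to $o(1)$, with no hypothesis on $m(n)$ and no eigenvalue removed (Theorem \ref{thm:main}).
\item[(3)] We obtain a threshold $\rho_p$ for $\max\phi'/\min\phi'$. Up to it the uniform gap condition always holds, and above it the condition fails generically (Theorem \ref{thm:threshold}). We prove $\rho_p>1$ only for $p\le4$.
\item[(4)] For $p=3,4$ and $\phi\in C^3$, we give a necessary and sufficient condition for the uniform gap above the threshold. It holds on a dense set of reparametrizations (Corollary \ref{cor:cubic}).
\end{enumerate}
The proofs adapt classical tools: WKB and Airy approximations for recurrences \cite{CC,Ger}, spectral concentration \cite[Ch.~VIII]{Kato}, and the IMS localization formula. We prove the versions that we use, because our coefficients are only $C^1$ and the estimates must reach both ends of the spectrum.

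Section \ref{sec:prelim} presents the discretization, its symbol and the boundary modes. Section \ref{sec:dist} locates the individual frequencies. Section \ref{sec:gap} treats the uniform gap condition, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Fix $p\ge1$ and $\phi\in\CC$, and put $a=\phi'$. Replacing $\phi$ by $1-\phi(1-\cdot)$ does not change the spectrum, so we assume $a'>0$. The mesh ratio is then $\rho(\phi)=a(1)/a(0)>1$. Unless stated otherwise, the constants $c,C>0$ may depend on $p$ and $\phi$. We write $X\asymp Y$ for $cY\le X\le CY$.

\subsection{The Galerkin B-spline Discretization}

We stretch the parameter interval to $[0,n]$. Let $N_1,\dots,N_N$, with $N=n+p-2$, be the B-splines of degree $p$ on the open knot vector with simple integer knots that vanish at $0$ and $n$. We identify a spline with its coefficient vector and set
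\[
K_{ij}=\int_0^n\frac{N_i'N_j'}{a(x/n)}\,dx,\qquad M_{ij}=\int_0^na(x/n)N_iN_j\,dx,\qquad A(y)=K-y^2M.
\]
The \emph{frequencies} $\omega_k=\sqrt{\lambda_{k,h}}$ are the eigenvalues of $\Lambda_n=n(M^{-1}K)^{1/2}$. This matrix is self-adjoint for $\langle u,v\rangle_M=\langle Mu,v\rangle$, and orthogonality in $\mathbb R^N$ always refers to this product. By Rayleigh--Ritz theory, $\omega_k\ge k\pi$, and $\omega_k\to k\pi$ for each fixed $k$.

Let $\|\cdot\|$ be the $\ell^2$ norm and $(\nabla u)_j=u_{j+1}-u_j$. The matrices $K$ and $M$ have bandwidth $p$ and bounded entries. Stability of B-splines \cite{dB} gives $\langle Mu,u\rangle\asymp\|u\|^2$ and $\langle Ku,u\rangle\asymp\|\nabla u\|^2$. Since $A(y)=n^{-2}M(\Lambda_n+ny)(\Lambda_n-ny)$, for $y$ in a compact subset of $(0,\infty)$ we have
\begin{equation}\label{eq:equiv}
n\|A(y)u\|\asymp\|(\Lambda_n-ny)u\|.
\end{equation}

Put $x_j=(j-\frac{p-1}2)/n$, and call $j$ \emph{interior} if $2p\le j\le n-1-p$. Products of two cardinal B-splines, or of their derivatives, are symmetric about the midpoint of the two centers. Hence, uniformly for interior $j$,
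\begin{equation}\label{eq:entries}
K_{j,j+k}=\frac{\hat f_k}{a(x_j+\frac k{2n})}+o(n^{-1}),\qquad
M_{j,j+k}=\hat g_k\,a(x_j+\tfrac k{2n})+o(n^{-1}),\qquad \sum_kK_{j,j+k}=0,
\end{equation}
where $\hat f_k$ and $\hat g_k$ are the entries for $a\equiv1$.

\subsection{The IgA Symbol}

Let $t=2-2\cos\theta$ and $S_m(\theta)=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-m}$. By Poisson summation,
\[
f_p:=\sum_k\hat f_ke^{ik\theta}=t^{p+1}S_{2p},\qquad g_p:=\sum_k\hat g_ke^{ik\theta}=t^{p+1}S_{2p+2}>0.
\]
The GLT symbol of $M^{-1}K$ is $e_p(\theta)/a(x)^2$, where $e_p=f_p/g_p$ \cite{GS}. Put $\Omega=\sqrt{e_p(\pi)}$. The monotonicity of $e_p$ is known \cite{Eks}. We need it in the following form.

\begin{lemma}\label{lem:factor}
There is $\varepsilon_0>0$ such that, for $0\le s\le\Omega+\varepsilon_0$,
\[
f_p-s^2g_p=(t-\tau(s))\,Q_s(t),
\]
where $Q_s$ is a polynomial of degree $p-1$ that is positive on $[0,4]$. Both $\tau$ and $Q_s$ are analytic in $s^2$, with $d\tau/d(s^2)>0$, $\tau(0)=0$ and $\tau(\Omega)=4$.
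\end{lemma}

\begin{proof}
The left side has degree exactly $p$ in $t$, since $\hat f_p<0<\hat g_p$. Also $e_p=t+O(t^2)$. So it suffices to show that $de_p/dt\ne0$ on $(0,4]$.

Let $X=\cot(\theta/2)$, so that $-\partial_\theta=\frac12(1+X^2)\partial_X$. For $\lambda>0$, the function $S_{2p}-\lambda S_{2p+2}$ is a positive multiple of $\partial_\theta^{2p-2}(S_2-\mu S_4)$ for some $\mu>0$, and
\[
48(S_2-\mu S_4)=(1+X^2)(12-\mu-3\mu X^2).
\]
List the coefficients of an even or odd polynomial that have its parity, in increasing order up to its degree. The property that every coefficient following a nonpositive one is negative is preserved by $\partial_X$ and by multiplication by $1+X^2$. It therefore holds for $S_{2p}-\lambda S_{2p+2}$. By Descartes' rule of signs, this polynomial in $X^2=4/t-1$ has no multiple zero in $(0,\infty)$, and the property also excludes one at $0$.
\end{proof}

Define $\Theta(s)\in[0,\pi]$ by $e_p(\Theta(s))=s^2$ for $s\le\Omega$, and let $\Theta(s)=\pi$ for $s\ge\Omega$. By the lemma, $\Theta$ is analytic on $[0,\Omega)$, with $\Theta'(0)=1$ and $\Theta'(s)\asymp(\Omega-s)^{-1/2}$. Set
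\[
\Psi(y)=\int_0^1\Theta(ya(x))\,dx,\qquad y_*=\frac{\Omega}{a(0)}.
\]
This is the distribution function of the square root of the symbol used in \cite{BS,LER}, and $[0,y_*]$ is the range of that square root. Since $a'>0$, the singularity of $\Theta'$ is uniformly integrable in $x$. Thus $\Psi\in C^1([0,\infty))$, as in \cite{BS}, and
\[
\Psi'(y)=\int_{\{ya<\Omega\}}a\,\Theta'(ya)\,dx.
\]
In particular $\Psi'>0$ on $[0,y_*)$ and $\Psi'(0)=1$. We put
\[
\gamma_*=\frac{\pi}{\max\Psi'}\in(0,\pi].
\]

\subsection{Boundary Modes}

Let $\mathcal V\subset L^2(0,\infty)$ be the space of $C^{p-1}$ splines of degree $p$ with integer knots that vanish at $0$. The form $\int_0^\infty u'v'$ defines a bounded, positive, injective operator $\mathcal H$ on $\mathcal V$, which depends only on $p$. Let $q=\lfloor(p-1)/2\rfloor$. This is the number of outliers per endpoint observed in \cite{HHRS}. The subspace $\mathcal V_0$ in the next proof is defined by the boundary conditions used to remove them in \cite{DC,HHRS,MSS}.

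\begin{proposition}\label{prop:half}
The following hold.
\begin{enumerate}
\item[(i)] The spectrum of $\mathcal H$ above $\Omega^2$ consists of exactly $q$ eigenvalues, counted with multiplicity.
\item[(ii)] $\mathcal H$ has finitely many eigenvalues $\nu_1^2\le\dots\le\nu_r^2$, with $\nu_j>0$, and its eigenfunctions decay exponentially.
\item[(iii)] If $p\le4$, then $r=q$.
\item[(iv)] If $p\ge3$, then $\nu_1\le\Omega(1+C/p)$ with an absolute constant $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $u\in\mathcal V$ let $f(\xi)=\int_0^\infty u\sin(\pi\xi x)\,dx$. The Rayleigh quotient of $u$ is $\pi^2\int_0^\infty\xi^2f^2/\int_0^\infty f^2$. The derivative of order $p+1$ of the odd extension of $u$ is a sum of Dirac masses at the integers plus $2\sum_{i=1}^qu^{(2i)}(0)\delta_0^{(p-2i)}$. So these transforms are exactly the odd $L^2$ functions of the form
\begin{equation}\label{eq:fourier}
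\xi^{p+1}f(\xi)=c(\xi)+b(\xi),\qquad c\text{ $2$-periodic},\quad b\in\operatorname{span}\{\xi^{p-2i}:1\le i\le q\}.
\end{equation}
The polynomial $b$ and the restriction $f|_{(0,1)}\in L^2$ can be prescribed freely, and together they determine $u$.

(i) The subspace $\mathcal V_0=\{b=0\}$ has codimension $q$. On it the Rayleigh quotient is an average of $e_p$, hence at most $\Omega^2$. By the min-max principle it remains to show, for $p\ge3$, that the quotient exceeds $\Omega^2$ on the $q$-dimensional subspace where $f=0$ on $(0,1)$.

Let $f\ne0$ belong to this subspace. On $(1,3)$ we have $f=\xi^{-p-1}(b(\xi)-b(\xi-2))$. Thus $R(v)=v^{-2}f(1/v)$ is a nonzero polynomial of degree less than $p$ on $[\frac13,1]$. Its Legendre expansion gives $\max R^2\le\frac32p^2\int R^2$, and so $\int(1-v)R^2\ge(3p^2)^{-1}\int R^2$. On the other hand,
\[
0<\frac{\Omega^2}{\pi^2}-1\le\sum_{k\ge1}(2k+1)^{-2p}\le2\cdot9^{-p}<\frac1{3p^2}.
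\]
Therefore
\[
\int_0^\infty\Big(\xi^2-\frac{\Omega^2}{\pi^2}\Big)f^2\,d\xi\ \ge\ \int_{1/3}^1\Big(1-\frac{\Omega^2}{\pi^2}v^2\Big)R^2\,dv>0.
\]

(ii) The coefficients of an eigenfunction lie in $\ell^2$ and satisfy a recurrence with constant coefficients for $j\ge2p$, so they decay exponentially. Let $(Tu)_j=2u_j-u_{j+1}-u_{j-1}$, the operator with symbol $t$. Suppose the eigenvalue is $\nu^2\le\Omega^2$. Then $w=Q_\nu(T)u$ is an $\ell^2$ solution of $Tw=\tau(\nu)w$ for $j\ge2p$, with $\tau(\nu)\in[0,4]$, and so it vanishes there. The Fourier coefficients of $1/Q_\nu$ decay exponentially, uniformly in $\nu\le\Omega$. Hence the normalized eigenfunctions with $\nu\le\Omega$ decay uniformly and form a precompact set. Such a set contains no infinite orthonormal family.

(iii) Test the eigenvalue equation against $\mathcal V_0$. With $\xi_k=\xi+2k$, we get
\[
\sum_k(\pi^2\xi_k^2-\nu^2)\,\xi_k^{-2p-2}\big(c(\xi)+b(\xi_k)\big)=0\quad\text{for a.e. }\xi.
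\]
So $b=0$ forces $u=0$, which settles $p\le2$. For $p=3,4$ we may take $b=\xi^{p-2}$. Then $c$ is a nonzero multiple of $(S_{p+2}-\nu^2S_{p+4})/(S_{2p}-\nu^2S_{2p+2})$, evaluated at $\theta=\pi\xi$.

If $\nu\le\Omega$, the denominator vanishes at $\Theta(\nu)\in(0,\pi]$, to second order when $\nu=\Omega$. Since $c\in L^2_{\rm loc}$, the numerator vanishes there to at least the same order, and so does $D=S_{p+2}S_{2p+2}-S_{p+4}S_{2p}$. For $p=4$, the Cauchy--Schwarz inequality gives $D=S_6S_{10}-S_8^2>0$. For $p=3$, the relations $S_2=(1+X^2)/4$ and $S_{m+1}=-S_m'/m$ give
\[
D=-\frac{X(1+X^2)^2(15X^2+17)}{2^{11}\cdot4725},
\]
whose only zero in $(0,\pi]$ is a simple one at $\pi$. Both cases are contradictory.

(iv) In this part the constants are absolute. Let $k=p-2q\in\{1,2\}$. The subspace where $b=\beta\xi^k$, $\beta\in\mathbb R$, has codimension $q-1$. By (i) it suffices to bound the Rayleigh quotient on it. Normalize $\int_0^\infty f^2=1$. For $1<\xi<1+1/p$, formula \eqref{eq:fourier} gives
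\[
|\beta|(\xi-1)^{k-1}\le C\big(|f(\xi)|+|f(\xi-2)|\big),
\]
so $\beta^2\le Cp^{2k-1}$. For $\xi>1$, let $\xi_0\in(-1,1]$ be congruent to $\xi$ modulo $2$. Then $\xi^{p+1}|f(\xi)|\le|f(\xi_0)|+4|\beta|\xi(\xi-1)^{k-1}$, and therefore
\[
\int_0^\infty\xi^pf^2\le C+C\beta^2\int_1^\infty\xi^{-p}(\xi-1)^{2k-2}\,d\xi\le C.
\]
H\"older's inequality gives $\nu_1\le\pi C^{1/p}$, and $\pi<\Omega$.
\end{proof}

Choose orthonormal eigenfunctions $\varphi_1,\dots,\varphi_r$ such that, whenever $\nu_j=\nu_l$,
\[
\frac1{2\nu_j}\int_0^\infty x\,(\varphi_j'\varphi_l'+\nu_j^2\varphi_j\varphi_l)\,dx=\kappa_j\delta_{jl}.
\]
The numbers $\kappa_j$ are positive and depend only on $p$.

We also need a reflection phase. Let $0<s<\Omega$, with $s^2$ not an eigenvalue, and consider the Galerkin equations $\mathcal HU=s^2U$ for bounded sequences $U$. By Lemma \ref{lem:factor}, the recurrence given by the rows $j\ge2p$ has the characteristic roots $e^{\pm i\Theta(s)}$ and $p-1$ roots inside the unit disc. With the free values $U_1,\dots,U_{p-1}$, this leaves $2p$ parameters for the other $2p-1$ rows. So there is a nonzero bounded real solution, and it does not decay. We fix one, normalized so that
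\begin{equation}\label{eq:reflect}
U_j=\sin\big((j-\tfrac{p-1}2)\Theta(s)+\vartheta(s)\big)+U_j^0,\qquad U^0_j=O(e^{-cj}).
\end{equation}

\section{Distribution of the Individual IgA Frequencies}\label{sec:dist}

\subsection{Boundary and Bulk Frequencies}

For $i=(e,j)\in\{0,1\}\times\{1,\dots,r\}$, define
\begin{equation}\label{eq:data}
\eta_i=\frac{\nu_j}{a(e)},\qquad\zeta_i=(2e-1)\,\kappa_j\frac{a'(e)}{a(e)^2},\qquad b_{i,n}=n\eta_i+\zeta_i.
\end{equation}
We call the $b_{i,n}$ the \emph{boundary frequencies}. Let $\varphi_{i,n}$ be $a(e)^{-1/2}\varphi_j$, with its B-spline series truncated at index $n/2$ and reflected by $x\mapsto n-x$ if $e=1$. These $2r$ vectors are asymptotically orthonormal, and $\|A(\eta_i)\varphi_{i,n}\|=O(1/n)$.

\begin{lemma}[Splitting of the spectrum]\label{lem:split}
There is a self-adjoint matrix $\widetilde\Lambda_n=\Lambda_n+o(1)$ that has orthonormal eigenvectors $t_{i,n}=\varphi_{i,n}+o(1)$ with eigenvalues $b_{i,n}$, and that has the following properties. Call its other $N-2r$ eigenvalues \emph{bulk frequencies}, and call its unit eigenvectors orthogonal to all $t_{i,n}$ \emph{bulk modes}. For some $c>0$, the bulk frequencies below $cn$ are the $\omega_k$ below $cn$. Uniformly over the bulk modes $u$, with frequency written as $ny$,
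\begin{equation}\label{eq:bulk}
\|A(y)u\|=o(y/n),\qquad\|\nabla u\|=O(y),\qquad\|u\|_\infty=o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $e=0$; the other endpoint is symmetric. Expanding $a$ at $0$, we find
\[
\langle A(b_{i,n}/n)\varphi_{i,n},v\rangle=-a(0)^{-1/2}n^{-1}\mathcal L(v)+o(n^{-1})\|v\|,
\]
where
\[
\mathcal L(v)=\frac{a'(0)}{a(0)^2}\int x(\varphi_j'v'+\nu_j^2\varphi_jv)+2\nu_j\zeta_i\int\varphi_jv.
\]
By the choice of $\zeta_i$, the functional $\mathcal L$ vanishes on $\ker(\mathcal H-\nu_j^2)$. It is therefore represented by an element of the closure of the range of $\mathcal H-\nu_j^2$. For each $\varepsilon>0$ there is thus a compactly supported $g\in\mathcal V$ with $\|A(b_{i,n}/n)(\varphi_{i,n}+g/n)\|\le\varepsilon/n$ for large $n$.

By \eqref{eq:equiv} and a diagonal argument, there are $\varepsilon_n\to0$ such that $\varphi_{i,n}$ is within $o(1)$ of the spectral subspace of $\Lambda_n$ for the window $[b_{i,n}-\varepsilon_n,b_{i,n}+\varepsilon_n]$. For large $n$, any two windows are equal or disjoint. Project onto these subspaces and orthonormalize inside each of them to obtain the $t_{i,n}$. Let $\Pi$ be the projection onto their orthogonal complement, and put
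\[
\widetilde\Lambda_n=\Pi\Lambda_n\Pi+\sum_ib_{i,n}\langle\cdot,t_{i,n}\rangle_M\,t_{i,n}.
\]
This matrix differs from $\Lambda_n$ by $O(\varepsilon_n)$, and only on the spectral subspaces of the windows. As $\eta_i>0$, bulk modes below $cn$ are exact eigenvectors of $\Lambda_n$. Together with \eqref{eq:equiv}, this gives the first estimate in \eqref{eq:bulk}. The second follows from $\langle Ku,u\rangle=y^2+o(y/n)$ and $y\ge\pi/n$.

If the third estimate failed, translates of bulk modes would converge weakly to a nonzero $\ell^2$ solution of an eigenvalue equation with constant $a$, on $\mathbb Z$ or on a half-line. On $\mathbb Z$ there is none, because $f_p-s^2g_p$ has finitely many zeros. On a half-line, the limit would be an eigenfunction of $\mathcal H$ orthogonal to all $\varphi_j$, which is impossible.
\end{proof}

\subsection{The Shape of the Bulk Modes}

In this subsection $n\to\infty$ along a subsequence, which we refine freely. We fix bulk modes $u$ with frequencies $ny_n\to\infty$, where $y_n\to y\ge0$. Write
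\[
A=A(y_n),\qquad s_j=y_na(x_j),\qquad\tau_j=\tau(s_j),\qquad\theta(x)=\Theta(y_na(x)),\qquad\theta_j=\theta(x_j),
\]
with $a$ extended slightly beyond $[0,1]$ as a $C^1$ function. The norm $\|\cdot\|_I$ is taken over a set $I$ of indices, or over the indices with $x_j\in I$ if $I\subset[0,1]$. By \eqref{eq:bulk}, any bounded number of coefficients of $u$ is negligible in norm.

\paragraph{Reduction to three terms.} Put $(\mathcal Qv)_j=(Q_{s_j}(T)v)_j$. Let $I$ be an interval of interior indices on which $s_j\le\Omega+\varepsilon_0/2$. Then, for large $n$ and every $v$,
\begin{equation}\label{eq:invert}
\|v\|_I\le C\|\mathcal Qv\|_I+C\|v\|_{\partial I},
\end{equation}
where $\partial I$ consists of the indices within distance $p$ of an endpoint of $I$. Indeed, $\mathcal Q$ is coercive on vectors supported in $I$: use a quadratic partition of unity at scale $\sqrt n$, freeze the coefficients, and recall that $Q_s>0$. Applying this to $v\mathbf 1_I$ gives \eqref{eq:invert}.

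By \eqref{eq:entries} and Lemma \ref{lem:factor}, the $j$-th entries of both $(T-\tau)\mathcal Qu$ and $\mathcal Q(T-\tau)u$ equal
\[
a(x_j)(Au)_j+O(n^{-1})\sum_{|k|\le p}\big(|u_{j+k}-u_j|+y_n^2|u_{j+k}|\big).
\]
Hence $w=\mathcal Qu$ satisfies
\begin{equation}\label{eq:three}
\|(T-\tau)w\|_I=O(y_n/n).
\end{equation}
Applying \eqref{eq:invert} to $(T-\tau)u$ times a fixed Lipschitz cutoff in $x_j$, we also get
\begin{equation}\label{eq:threeu}
\|(T-\tau)u\|_J=O(y_n/n)\quad\text{for compact }J\subset\{x\in(0,1):ya(x)<\Omega+\varepsilon_0/2\}.
\end{equation}

With $\tilde w_j=(-1)^jw_j$ and $V_j=4-\tau_j$, relation \eqref{eq:three} reads
\begin{equation}\label{eq:schr}
\tilde w_{j+1}-2\tilde w_j+\tilde w_{j-1}+V_j\tilde w_j=F_j,\qquad\|F\|_I=O(y_n/n).
\end{equation}
The energy $E_j=(\tilde w_{j+1}-\tilde w_j)^2+V_j\tilde w_j\tilde w_{j+1}$ then satisfies
\begin{equation}\label{eq:energy}
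E_{j-1}-E_j=(V_{j-1}-V_j)\tilde w_{j-1}\tilde w_j-F_j(\tilde w_{j+1}-\tilde w_{j-1}).
\end{equation}
If $y>0$, then $V_{j-1}-V_j\asymp1/n$ because $a'>0$. Where $s_j\le\Omega$, we have $E_j=|w_{j+1}-e^{i\theta_j}w_j|^2\ge0$.

\paragraph{The region where $ya>\Omega$.} Let $\mathcal R(v)=\sum\langle v,\varphi_{i,n}\rangle_M^2$, the sum being over the $i=(e,j)$ with $\nu_j>\Omega$. If $\|v\|=O(1)$ and $v$ vanishes near one endpoint, Proposition \ref{prop:half}(i) gives
\begin{equation}\label{eq:inverse}
\int_0^nv'^2\le\Omega^2\int_0^nv^2+C\mathcal R(v)+O(n^{-2}).
\end{equation}
Let $\chi$ be a sequence that vanishes near one endpoint, with $0\le\chi\le1$ and $|\nabla\chi|\le1/\ell$. Suppose that $y_na(x/n)\ge\Omega+\varepsilon$ on the support of the spline $\chi u$. Combining \eqref{eq:inverse} with the localization formula
\[
\langle A\chi u,\chi u\rangle=\langle Au,\chi^2u\rangle-\tfrac12\sum_{k,l}A_{kl}(\chi_k-\chi_l)^2u_ku_l,
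\]
we obtain
\begin{equation}\label{eq:elliptic}
\varepsilon\|\chi u\|^2\le C\big(n^{-1}+\ell^{-2}+\mathcal R(\chi u)\big).
\end{equation}
Here $\mathcal R(\chi u)\to0$, since $\|u\|_\infty\to0$. It follows that
\begin{equation}\label{eq:forbidden}
\|u\|_J\to0\ \text{ for compact }J\subset\{x\in[0,1]:ya(x)>\Omega\},\qquad\text{and hence }y\le y_*.
\end{equation}
Pairing $Au$ with $\varphi_{i,n}$ also gives
\begin{equation}\label{eq:test}
\langle u,\varphi_{i,n}\rangle_M=O(1/n)\quad\text{if }\eta_i\ne y.
\end{equation}

\paragraph{The region where $ya<\Omega$.} Let $y<y_*$, and let $x_*\in(0,1]$ be the largest $x$ with $ya(x)\le\Omega$. For $x,x_j<x_*$ define
\[
B(x)=\Big(\frac{\Theta'(y_na(x))}{g_p(\theta(x))}\Big)^{1/2},\qquad\psi_j=B(x_j)\exp\Big(in\int_0^{x_j}\theta\Big).
\]
Let $H(x,\theta)=f_p(\theta)/a(x)-y_n^2a(x)g_p(\theta)$. On the curve $\theta=\theta(x)$ we have $H=0$ and $B^2H_\theta=2y_n$. We use the Wronskian
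\[
W_j(u,v)=\sum_{k\le j<l}A_{kl}(u_lv_k-u_kv_l),
\]
which satisfies $W_0=W_N=0$ and
\begin{equation}\label{eq:green}
W_j-W_{j-1}=(Au)_jv_j-u_j(Av)_j.
\end{equation}

\begin{lemma}\label{lem:wkb}
Let $0\le y<y_*$. Then $(A\psi)_j=o(y_n/n)$, uniformly for interior $j$ with $x_j$ in a compact subset of $[0,x_*)$. Moreover, there is $z\in\mathbb C$ such that, for $|k|\le2p$ and uniformly for $x_j$ in a compact subset of $(0,x_*)$,
\begin{gather}
u_{j+k}=\re(Z_je^{ik\theta_j})+O(y_n/n),\qquad Z_j=n^{-1/2}(z+o(1))\psi_j,\label{eq:wkb}\\
W_j(u,\bar\psi)=-iy_nn^{-1/2}(z+o(1)).\label{eq:wz}
\end{gather}
\end{lemma}

\begin{proof}
The functions $\theta'/y_n$ and $B'/y_n$ are bounded and equicontinuous, so
\[
\frac{\psi_{j+k}}{\psi_j}=e^{ik\theta_j}\Big(1+\frac{kB'}{nB}+\frac{ik^2\theta'}{2n}\Big)+o(y_n/n).
\]
The remainders for $K$ in \eqref{eq:entries} can be taken to sum to zero along each row, after expanding $1/a$ to first order at $x_j$. Since $\psi_{j+k}-\psi_j=O(y_n)$, they contribute $o(y_n/n)$. Thus
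\[
\frac{(A\psi)_j}{\psi_j}=H-\frac in\Big(\frac{B'}BH_\theta+\frac12H_{\theta\theta}\theta'+\frac12H_{x\theta}\Big)+o(y_n/n).
\]
The bracket equals $(B^2H_\theta)'/(2B^2)=0$, which proves the first claim.

Define $Z_j$ by $u_{j+k}=\re(Z_je^{ik\theta_j})$ for $k=0,1$. The first relation in \eqref{eq:wkb} follows from \eqref{eq:threeu}. Since $\sin\theta_j\asymp y_n$, we have $|Z_j|\le C(|u_j|+|\nabla u_j|/y_n)$, and so $\sum|Z_j|^2=O(1)$.

With frozen coefficients, the Wronskian of $e^{ik\theta}$ and $e^{-ik\theta}$ is $-iH_\theta$. Each factor $u_l\bar\psi_k-u_k\bar\psi_l$ is $O(y_n)$, so freezing costs $O(y_n/n)$. Therefore
\[
W_j(u,\bar\psi)=-iy_nZ_j/\psi_j+O(y_n/n).
\]
By \eqref{eq:green}, \eqref{eq:bulk} and the Cauchy--Schwarz inequality, the left side has total variation $o(y_nn^{-1/2})$. Hence $\sqrt nZ_j/\psi_j$ is constant in $j$ up to $o(1)$. It is bounded because $\sum|Z_j|^2=O(1)$, and we take its limit $z$ along a subsequence.
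\end{proof}

\begin{lemma}[No concentration]\label{lem:mass}
If $0\le y<y_*$, then
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \|u\|_{[0,1]\setminus[\delta,x_*-\delta]}=0.
\]
In particular $z\ne0$.
\end{lemma}

\begin{proof}
First let $e$ be an endpoint with $ya(e)<\Omega$. On a fixed neighborhood of $e$, the recurrence gives
\[
\big|\sqrt{E_j}-\sqrt{E_{j-1}}\big|\le|F_j|+Cy_n|w_{j-1}|/n.
\]
So $\sqrt E$ has total variation $O(y_nn^{-1/2})$, while its $\ell^2$ norm is $O(y_n)$. Hence $|w_j|\le\sqrt{E_j}/\sin\theta_j\le Cn^{-1/2}$. By \eqref{eq:invert}, the norm of $u$ within distance $\delta$ of $e$ is $O(\sqrt\delta)+o(1)$.

In view of \eqref{eq:forbidden}, it remains to treat a neighborhood of $x_*$ when $ya(x_*)=\Omega$. The case $x_*=1$ is included. Let $j_1$ be the first index with $x_{j_1}\ge x_*-\delta$, let $j_2$ be the last interior index with $s_{j_2}\le\Omega$, and let $I=[j_1,j_2]$.

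Multiply \eqref{eq:schr} by $\tilde w_j$ and sum by parts. This gives $\|\nabla\tilde w\|_I^2\le C\delta+o(1)$. By \eqref{eq:wkb},
\[
nE_{j_1}\le CB(x_{j_1})^2\sin^2\theta_{j_1}+o(1)\le C\sqrt\delta+o(1).
\]
Summing \eqref{eq:energy} and using $E_{j_2}\ge0$, we find
\begin{equation}\label{eq:allowed}
c\|w\|_I^2\le nE_{j_1}+C\|\nabla\tilde w\|_I+o(1)\le C\sqrt\delta+o(1).
\end{equation}

Next fix a large $L$. For interior $j$ with $|j-j_2|\le Ln^{1/3}$ we have $|V_j|\le CLn^{-2/3}$, unless $j_2$ is the last interior index, in which case \eqref{eq:invert} and \eqref{eq:allowed} finish the proof. Gronwall's lemma for \eqref{eq:schr} on the scale $n^{1/3}$ gives, over interior indices,
\[
\|w\|_{[j_2,j_2+Ln^{1/3}]}\le C_L\big(\|w\|_{[j_2-n^{1/3},j_2]}+n^{2/3}\|F\|\big).
\]
The right side tends to zero, since \eqref{eq:allowed} holds for every $\delta$. By \eqref{eq:invert}, the norm of $u$ on $[j_1,j_2+Ln^{1/3}]$ is at most $C\delta^{1/4}+o(1)$, with $C$ independent of $L$.

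Finally, take a cutoff $\chi$ that vanishes for $j\le j_2+Ln^{1/3}/2$ and for $x_j\ge x_*+2\delta$, and equals $1$ when $j\ge j_2+Ln^{1/3}$ and $x_j\le x_*+\delta$. Then \eqref{eq:elliptic} applies with $\varepsilon\asymp Ln^{-2/3}$ and $\ell\asymp Ln^{1/3}$. If $x_*<1$ and $\delta$ is small, $\mathcal R(\chi u)$ is exponentially small. If $x_*=1$, only the modes at $e=1$ matter, and those that enter $\mathcal R$ have $\eta_i>y$. For them, \eqref{eq:test} gives
\[
\langle\chi u,\varphi_{i,n}\rangle_M=\chi_N\langle u,\varphi_{i,n}\rangle_M+O(1/\ell)=O(1/\ell).
\]
In both cases $\|\chi u\|^2\le CL^{-3}+o(1)$. Letting $L\to\infty$ and $\delta\to0$ completes the proof.
\end{proof}

\subsection{Spacing of the Bulk Frequencies}

Let $\Sigma_n$ be the list of bulk frequencies, with multiplicities. The next two lemmas bound their spacing from below and from above.

\begin{lemma}\label{lem:lower}
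Let $u,v$ be orthogonal bulk modes with frequencies $ny_n\to\infty$ and $ny_n+d_n$, where $y_n\to y$ and $d_n\to d\in[0,\infty)$. Then $y<y_*$ and $d\ge\pi/\Psi'(y)$.
\end{lemma}

\begin{proof}
Note that $\|Av\|=O(y_n/n)$. Suppose first that $y<y_*$, and let $z,z'\ne0$ be the constants of Lemma \ref{lem:wkb} for $u$ and $v$. The phases of the two functions $\psi$ differ by $d\,P(x_j)+o(1)$, where $P(x)=\int_0^xa\Theta'(ya)$. The two angles $\theta_j$ differ by $O(1/n)=o(y_n)$. Inserting \eqref{eq:wkb} in the Wronskian, we get
\[
\frac n{y_n}W_j(u,v)=\im\big(z\,\overline{z'}\,e^{-idP(x_j)}\big)+o(1).
\]
By \eqref{eq:green}, summed from either end, the left side has modulus at most
\[
C\min\{\|u\|_{[0,x_j]},\|u\|_{[x_j,1]}\}+o(1).
\]
Let $n\to\infty$, and then let $x_j$ approach $0$ or $x_*$. Lemma \ref{lem:mass} shows that $z\overline{z'}$ and $z\overline{z'}e^{-id\Psi'(y)}$ are both real. So $d\,\Psi'(y)\in\pi\mathbb Z$. If $d=0$, then $z'/z$ is real and Lemmas \ref{lem:wkb} and \ref{lem:mass} give $\|v-(z'/z)u\|\to0$, contrary to orthogonality.

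By \eqref{eq:forbidden}, it remains to exclude $y=y_*$. In that case both modes concentrate at $x=0$. Multiply them by a fixed cutoff that equals $1$ near $0$ and has small support. Relations \eqref{eq:schr} and \eqref{eq:energy} then hold for every unit combination of the two resulting vectors, since they use only the bound $O(1/n)$ on the residual.

For such a combination, $\|w\|\ge c$ by \eqref{eq:invert}. Also $\|\nabla\tilde w\|\to0$, by summation by parts and $V_j\le V_{2p}\to0$. Summing \eqref{eq:energy} over $j>2p$ gives $nE_{2p}\ge c$. The quadratic form $nE_{2p}$ on this plane therefore has determinant at least $c^2$. But its determinant is
\[
n^2\,V_{2p}\,(1-V_{2p}/4)\,\Gamma_{2p}^2,
\]
where $\Gamma_j$ is the Casoratian $\tilde w_j\tilde w'_{j+1}-\tilde w_{j+1}\tilde w'_j$ of the two basis vectors. Summing $\Gamma_j-\Gamma_{j-1}=\tilde w_jF'_j-\tilde w_j'F_j$ gives $\Gamma_{2p}=O(1/n)$. So the determinant tends to zero, a contradiction.
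\end{proof}

\begin{lemma}\label{lem:ladder}
Let $ny_n\in\Sigma_n$ with $y_n\to y\in(0,y_*)$. Fix $m\in\mathbb Z$ and $\iota\in\{0,1\}$. Put $n'=n+\iota$, and define $y_n'$ by $n'\Psi(y_n')=n\Psi(y_n)+m\pi$. Then $\dist(n'y_n',\Sigma_{n'})\to0$.
\end{lemma}

\begin{proof}
We have $y_n'-y_n=O(1/n)$. Let $u$ be a bulk mode for $ny_n$, and let $A'$ and $\psi'$ be $A$ and $\psi$ for the parameters $(n',y_n')$. Take a smooth partition of unity $\chi_1+\chi_2+\chi_3=1$ in the variable $x_j$, with derivatives $O(1/\delta)$. The function $\chi_1$ decreases from $1$ to $0$ on $[\delta,2\delta]$, and $\chi_3$ increases from $0$ to $1$ on $[x_*-2\delta,x_*-\delta]$. Put $v=\sum_l\chi_lv^l$, where
\[
v^1_j=u_j,\qquad v_j^2=n^{-1/2}\re(z\psi_j'),\qquad v^3_j=(-1)^mu_{j-\iota}.
\]
Then $\|v\|\asymp1$ and $\|v\|_\infty\to0$. Moreover,
\[
A'v=\sum_l\chi_lA'v^l+[A',\chi_1](v^1-v^2)+[A',\chi_3](v^3-v^2).
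\]
The entries of $A'$ and $A$ differ by $O(1/n)$, whether the matrices are aligned at the first or at the last row. By \eqref{eq:bulk} and Lemma \ref{lem:wkb}, the sum over $l$ has norm at most
\[
Cn^{-1}\|u\|_{[0,1]\setminus[3\delta,x_*-3\delta]}+o(n^{-1}).
\]

On the two transition layers, \eqref{eq:wkb} gives $v^l-v^2=n^{-1/2}\big(\re(z\psi'\epsilon)+o(1)\big)$. Here $\epsilon_j=\psi_j/\psi'_j-1$ for $l=1$, and $\epsilon_j=(-1)^m\psi_{j-\iota}/\psi_j'-1$ for $l=3$. In both cases $\nabla\epsilon=o(1)$. For $l=1$ we have $|\epsilon_j|\le C\delta+o(1)$.

For $l=3$, measure the phases from the right endpoint. By the definition of $y_n'$, the phase of $1+\epsilon_j$ is, modulo $2\pi$,
\[
\int_0^{Y}\Big[\Theta\big(y_n'a(1-\xi/n')\big)-\Theta\big(y_na(1-\xi/n)\big)\Big]d\xi,\qquad Y=n'-j+\tfrac{p-1}2.
\]
The two arguments of $\Theta$ differ by $O(1/n)$, and their slopes in $\xi$ have size $\asymp1/n$. As $\Theta$ is monotone, the integral is bounded by $C$ times the oscillation of $\Theta(ya)$ on $[x_*-2\delta,1]$, plus $o(1)$. This oscillation is $O(\delta)$ if $ya(x_*)<\Omega$. Otherwise it is $O(\sqrt\delta)$, and then $B\ge c\delta^{-1/4}$ on the layer. In all cases $|\epsilon_j|/B\le C\delta^{3/4}+o(1)$.

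Now $[A',\chi_l](\psi'\epsilon)=-in^{-1}\chi_l'H_\theta\psi'\epsilon+o(n^{-1})$, and $BH_\theta=2y_n/B$. Each layer contains $O(\delta n)$ indices, so the commutator terms have norm at most $(C\delta^{1/4}+o(1))/n$. By Lemma \ref{lem:mass} and \eqref{eq:equiv},
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\|(\widetilde\Lambda_{n'}-n'y_n')v\|=0.
\]
Since $\|v\|_\infty\to0$, the vector $v$ is asymptotically orthogonal to the $t_{i,n'}$. Projecting it on their orthogonal complement proves the lemma.
\end{proof}

With one more derivative of $\phi$ we can also find the position of the bulk frequencies.

\begin{lemma}[Quantization rule]\label{lem:phase}
Assume that $\phi\in C^3$ and that all $\nu_j>\Omega$. Let $\Omega/a(1)<y<y_*$ and $ny_n\in\Sigma_n$, with $y_n=y+O(1/n)$. Then
\[
n\Psi(y_n)\to\frac{(2p-1)\pi}4-\vartheta(ya(0))\pmod\pi.
\]
\end{lemma}

\begin{proof}
We determine $\arg z$ from each side. Take $U^0$ and $\vartheta$ from \eqref{eq:reflect} with $s=ya(0)$, and put $v=\im(e^{i\vartheta}\psi)+B(0)U^0$. For $j\le3p$ we have $v_j=B(0)U_j+O(1/n)$. For $j\ge2p$, the sequence $U^0$ solves the recurrence with coefficients frozen at $x=0$. By Lemma \ref{lem:wkb},
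\[
(Av)_j=o(n^{-1})+O(n^{-1}je^{-cj})\quad\text{for }x_j\le x_*/2.
\]
So \eqref{eq:green} gives $W_j(u,v)=o(n^{-1/2})$ there. Comparing with \eqref{eq:wz}, we obtain $\re(e^{i\vartheta}\bar z)=0$, that is,
\begin{equation}\label{eq:left}
\arg z\equiv\vartheta+\pi/2\pmod\pi.
\end{equation}

On the other side, $x_*\in(0,1)$. Let $y_na(x_t)=\Omega$, and define $G$ near $x_t$ by $2\cosh\sqrt G=\tau(y_na)-2$ and $G(x_t)=0$. Then $G\in C^2$ and $G'>0$. Let $\Xi$ be the Langer variable, defined by $\Xi\,\Xi'^2=G$, $\Xi(x_t)=0$ and $\Xi'>0$. The quotient $G/(x-x_t)$ is positive and $C^1$. So is $\Xi/(x-x_t)$, by the formula $\frac23|\Xi|^{3/2}=|\int_{x_t}^x\sqrt{|G|}|$. Hence $\Xi'=(G/\Xi)^{1/2}$ is $C^1$, uniformly in $n$.

The function $Y(\Xi)=n^{1/6}\mathrm{Ai}(n^{2/3}\Xi)$ solves $Y''=n^2\Xi Y$. Freezing the coefficient of this equation over one mesh step shows that $P_j=(-1)^jY(\Xi(x_j))$ satisfies
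\[
((T-\tau)P)_j=O(n^{-1})\big(|Y|+n^{-1}|Y'|\big).
\]
The standard Airy estimates \cite[Ch.~11]{Olv} give $|Y|+n^{-1}|Y'|\le C(|\Xi|+n^{-2/3})^{-1/4}$, with exponential decay for $x>x_*$. On $[x_*-\delta,x_*+\delta]$ this bound has $\ell^2$ norm $O(n^{1/2}\delta^{1/4})$. Summing the increments of the Casoratian over that interval and using \eqref{eq:threeu}, we get
\begin{equation}\label{eq:cas}
\sqrt n\,|u_jP_{j+1}-u_{j+1}P_j|\le C\delta^{1/4}+o(1)\quad\text{when }x_j=x_*-\delta+O(1/n).
\end{equation}

At such points $\frac23|\Xi|^{3/2}=\int_{x_j}^1(\pi-\theta)$. The asymptotic formula
\[
\mathrm{Ai}(-\xi)=\pi^{-1/2}\xi^{-1/4}\big(\cos(\tfrac23\xi^{3/2}-\tfrac\pi4)+o(1)\big)
\]
then yields
\[
P_j=(-1)^n\pi^{-1/2}|\Xi|^{-1/4}\cos\Big(\arg\psi_j-n\Psi(y_n)+\frac{(2p-3)\pi}4\Big)+o(1).
\]
Insert this and \eqref{eq:wkb} in \eqref{eq:cas}, and note that $B|\Xi|^{-1/4}\sin\theta\asymp1$ uniformly in $\delta$. Letting $\delta\to0$, we find $\arg z+n\Psi(y_n)\to(2p-3)\pi/4$ modulo $\pi$. Together with \eqref{eq:left}, this proves the lemma.
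\end{proof}

\begin{theorem}[Distribution of the bulk frequencies]\label{thm:bulk}
Let $p\ge1$ and $\phi\in\CC$.
\begin{enumerate}
\item[(i)] The smallest gap in $\Sigma_n$ tends to $\gamma_*$.
\item[(ii)] If $y\ge y_*$, then $\dist(ny,\Sigma_n)\to\infty$.
\item[(iii)] If $0<y<y_*$, there are real numbers $\sigma_n(y)$ with $\sigma_{n+1}(y)-\sigma_n(y)\to0$ such that, for every $\zeta\in\mathbb R$,
\[
\dist(ny+\zeta,\Sigma_n)=\frac\pi{\Psi'(y)}\dist\Big(\frac{n\Psi(y)+\zeta\Psi'(y)}\pi-\sigma_n(y),\,\mathbb Z\Big)+o(1).
\]
Under the assumptions of Lemma \ref{lem:phase}, one can take $\sigma_n(y)=\frac{2p-1}4-\frac1\pi\vartheta(ya(0))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Gaps between bounded frequencies tend to $\pi\ge\gamma_*$. With Lemma \ref{lem:lower}, this shows that the smallest gap in $\Sigma_n$ is at least $\gamma_*-o(1)$.

By \eqref{eq:forbidden}, $\max\Sigma_n\le n(y_*+o(1))$. Since $\Sigma_n$ has $n+O(1)$ uniformly separated elements, it meets $[cn,(y_*-c)n]$ for some small $c$ and all large $n$. Now apply Lemma \ref{lem:ladder} with $\iota=0$ and $m=\pm1$, together with Lemma \ref{lem:lower}. Both hold along arbitrary subsequences. So each $\omega\in\Sigma_n$ has its two neighbors at distance $\pi/\Psi'(\omega/n)+o(1)$, uniformly for $\omega/n$ in a compact subset of $(0,y_*)$. In particular, $\Sigma_n$ has an element $\omega^{(n)}=ny+O(1)$ for each $y\in(0,y_*)$. This proves (i).

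Put $\sigma_n\equiv n\Psi(\omega^{(n)}/n)/\pi$ modulo $1$. The formula in (iii) follows from the spacing just obtained. Lemma \ref{lem:ladder} with $\iota=1$ and $m=0$ gives $\sigma_{n+1}-\sigma_n\to0$ modulo $1$, and we choose real representatives accordingly. The last assertion of (iii) is Lemma \ref{lem:phase}.

For $y>y_*$, part (ii) follows from \eqref{eq:forbidden}. Suppose that $u$ is a bulk mode with frequency $ny_*+O(1)$. Let $v=\chi u$, where $\chi$ is a fixed cutoff equal to $1$ near $x=0$ and to $0$ near $x=1$. Then $\|v\|\ge c$ and $\langle Av,v\rangle=O(1/n)$, and $\mathcal R(v)=O(n^{-2})$ by \eqref{eq:test}. Since $a(x/n)\ge a(0)+cx/n$, inequality \eqref{eq:inverse} gives
\[
\langle Av,v\rangle\le-\frac cn\int_0^nxv^2\,dx+\frac Cn.
\]
So $\int xv^2=O(1)$. This is incompatible with $\|v\|\ge c$ and $\|v\|_\infty\to0$.
\end{proof}

\section{Uniform Gap Condition}\label{sec:gap}

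\subsection{An Asymptotic Formula for the Gap}

Call an index $i$ in \eqref{eq:data} \emph{embedded} if $\eta_i<y_*$, and put $\alpha_i=\Psi(\eta_i)/\pi$. A minimum over the empty set is $+\infty$.

\begin{theorem}[Gap, symbol and boundary modes]\label{thm:main}
Let $p\ge1$ and $\phi\in\CC$. For each embedded $i$ there is a real sequence with $\beta_{i,n+1}-\beta_{i,n}\to0$ such that
\begin{equation}\label{eq:main}
\delta_n^p=\min\Big\{\gamma_*,\ \min_{\substack{i\ne i'\\ \eta_i=\eta_{i'}}}|\zeta_i-\zeta_{i'}|,\ \min_{i\text{ embedded}}\frac\pi{\Psi'(\eta_i)}\dist(n\alpha_i+\beta_{i,n},\mathbb Z)\Big\}+o(1).
\end{equation}
If $\phi\in C^3$ and all $\nu_j>\Omega$, then $\beta_{i,n}$ can be replaced by the constant
\[
\beta_i=\frac{\zeta_i\Psi'(\eta_i)+\vartheta(\eta_ia(0))}\pi-\frac{2p-1}4.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:split} and Weyl's perturbation inequality, $\delta_n^p$ equals, up to $o(1)$, the smallest distance between two members of the list formed by $\Sigma_n$ and the $b_{i,n}$.

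Pairs of bulk frequencies give $\gamma_*$, by Theorem \ref{thm:bulk}(i). For a pair of boundary frequencies, the distance tends to infinity if $\eta_i\ne\eta_{i'}$, and it equals $|\zeta_i-\zeta_{i'}|$ otherwise. Mixed pairs are covered by parts (ii) and (iii) of that theorem, with $\beta_{i,n}=\zeta_i\Psi'(\eta_i)/\pi-\sigma_n(\eta_i)$. Finally, if all $\nu_j>\Omega$, then all $\eta_i>\Omega/a(1)$, so Lemma \ref{lem:phase} applies when $\phi\in C^3$.
\end{proof}

\subsection{The Threshold}

\begin{definition}
A degree $p\ge3$ is \emph{nondegenerate} if $\nu_1>\Omega$ and the pairs $(\nu_j,\kappa_j)$ are distinct. We set $\rho_p=\nu_1/\Omega$ for nondegenerate $p$, and $\rho_p=1$ for any other $p\ge3$. We also set $\rho_1=\rho_2=\infty$.
\end{definition}

By Proposition \ref{prop:half}, the degrees $3$ and $4$ are nondegenerate, so $\rho_3,\rho_4>1$. The same proposition gives $\rho_p\le1+C/p$ for all $p\ge3$. For $p\ge3$, the lowest mode at the coarse end has the index $i=(1,1)$, and its rotation number $\alpha_i$ is
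\[
\alpha(\phi)=\frac1\pi\int_0^1\Theta\Big(\frac{\nu_1\phi'(x)}{\max\phi'}\Big)dx.
\]

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $p\ge1$ and $\phi\in\CC$.
\begin{enumerate}
\item[(i)] If $\rho(\phi)\le\rho_p$, then $\delta_n^p$ converges to a positive limit. For $p\le4$ this limit is $\gamma_*$.
\item[(ii)] If $\rho(\phi)>\rho_p$ and $\alpha(\phi)$ is irrational, then $\liminf_n\delta_n^p=0$.
\item[(iii)] For $p\ge3$, the uniform gap condition fails on a dense $G_\delta$ subset of $\{\phi\in\CC:\rho(\phi)>\rho_p\}$, for the $C^2$ topology.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Either $r=0$ or $p$ is nondegenerate, because $\rho(\phi)>1$. No index is embedded, since $\eta_i\ge\nu_1/a(1)\ge y_*$. Suppose $\eta_i=\eta_{i'}$ with $i\ne i'$. If the two modes belong to the same endpoint, then $\zeta_i\ne\zeta_{i'}$ by nondegeneracy. If they belong to different endpoints, then $\zeta_i$ and $\zeta_{i'}$ have opposite signs. So the minimum in \eqref{eq:main} is a positive constant. For $p\le4$ we have $r\le1$, and the $\eta_i$ are distinct.

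(ii) If a pair $(\nu_j,\kappa_j)$ is repeated, then \eqref{eq:main} gives $\delta_n^p\to0$ for every $\phi$, which proves both (ii) and (iii). Otherwise, $\rho(\phi)>\rho_p$ implies that $i=(1,1)$ is embedded. A real sequence whose increments tend to an irrational number is equidistributed modulo $1$ \cite[Ch.~1, \S3]{KN}. Apply this to $n\alpha_i+\beta_{i,n}$ in \eqref{eq:main}.

(iii) The set in question is open in a closed affine subspace of $C^2$, so it is a Baire space, and $\alpha$ is continuous on it. Add to $a$ a small nonnegative smooth bump supported in $\{x\in(0,1):\nu_1a(x)<\Omega a(1)\}$, and renormalize so that $\int a=1$. This strictly increases $\alpha$. Each level set of $\alpha$ is therefore closed and nowhere dense. So $\alpha$ is irrational on a dense $G_\delta$ set.
\end{proof}

\begin{remark}
If $m(n)$ is bounded, then $\delta_n^p\to\pi$, because $\omega_k\to k\pi$ for fixed $k$. This gives the conclusion of \cite[Theorem 4.1]{LER}, whose constant $\pi/\Psi'(0)$ equals $\pi$. Our theorems show that the hypothesis is false whenever $\max\Psi'>1$, and also for generic $\phi$ with $\rho(\phi)>\rho_p$.
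\end{remark}

\begin{remark}
Consider the family $\phi(x)=\sqrt{(2\mu+1)x+\mu^2}-\mu$, $\mu>0$, used in \cite{EMZ,LER}. Its ratio is $\rho=1+1/\mu$, and $\phi'/\max\phi'=(1+(2\mu+1)x/\mu^2)^{-1/2}$ increases strictly with $\mu$ for $x>0$. Hence $\alpha$ increases strictly with $\mu$ as long as the index $(1,1)$ is embedded. For each $p\ge3$, the uniform gap condition thus fails for all but countably many $\mu$ with $1+1/\mu>\rho_p$.
\end{remark}

\subsection{The Case of Cubic and Quartic B-splines}

For these degrees there is one mode at each endpoint. Above the threshold, exactly one of the two is embedded.

\begin{corollary}\label{cor:cubic}
Let $p\in\{3,4\}$, and let $\phi\in\CC$ satisfy $\rho(\phi)>\rho_p$. Write $\eta,\alpha,\beta$ for $\eta_i,\alpha_i,\beta_i$ with $i=(1,1)$.
\begin{enumerate}
\item[(i)] If $\alpha$ is irrational and $0<\varepsilon<\gamma_*$, the set $\{n:\delta_n^p\le\varepsilon\}$ has density $\min\{1,2\varepsilon\Psi'(\eta)/\pi\}$.
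\item[(ii)] If $\phi\in C^3$, the uniform gap condition holds if and only if $\alpha$ is rational and its reduced denominator $l$ satisfies $l\beta\notin\mathbb Z$. For rational $\alpha$,
\[
\liminf_{n\to\infty}\delta_n^p=\min\Big\{\gamma_*,\ \frac{\pi\dist(l\beta,\mathbb Z)}{l\,\Psi'(\eta)}\Big\}.
\]
\item[(iii)] $\phi$ is a $C^2$ limit of reparametrizations in $\CC$ that satisfy the uniform gap condition.
\end{enumerate}
\end{corollary}

\begin{proof}
The middle term of \eqref{eq:main} is absent. Part (i) follows from equidistribution. If $\alpha$ is rational, then $n\alpha$ runs periodically through $l^{-1}\mathbb Z$ modulo $1$, which gives (ii).

For (iii), first approximate $\phi$ by a smooth reparametrization. The bump used in the proof of Theorem \ref{thm:threshold} then makes $\alpha$ rational. Finally, perturb $a$ slightly near $x=1$, where $\eta a>\Omega$, so that $a'(1)$ changes while $a(1)$ and $\int a$ do not. This leaves $\alpha$, $\Psi'(\eta)$ and $\vartheta(\eta a(0))$ unchanged and moves $\zeta_i$. We can therefore arrange that $l\beta\notin\mathbb Z$.
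\end{proof}

\section{Conclusions and further comments}\label{sec:concl}

For $\phi\in\CC$, the reparametrization separates the bulk frequencies in every degree, by the amount that the symbol predicts. Any failure of the uniform gap condition is due to the boundary modes, and formula \eqref{eq:main} describes when it happens. Since $\rho_p\to1$, every fixed $\phi\in\CC$ lies above the threshold in all sufficiently high degrees.

For $p=3$ one has $\Omega^2=168/17$. A numerical evaluation, which is not certified and is not used in any proof, gives $\nu_1^2\approx14.56$ and so $\rho_3\approx1.21$. This agrees with the tests in \cite{LER}, where reparametrizations with ratios $2$ and $e$ keep the gap for $p\le2$ and lose it for $p=3$.

Three questions are not settled here. First, we expect every degree $p\ge5$ to be nondegenerate, but we have not proved it. Formula \eqref{eq:main} and Theorem \ref{thm:threshold} hold in either case, although part (i) of that theorem would be empty for a degenerate degree. Second, we do not decide whether $\alpha(\phi)$ is irrational for the particular maps tested in \cite{LER}. Third, the maps $\Phi_p$, $p\ge2$, for which \cite{LER} observes the optimal gap have an unbounded derivative at $0$. They lie outside $\CC$, and our results do not apply to them.

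\end{document}
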